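# The Price of Pointwise Adaptation When Anisotropic Regularity Is Not Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a function at one point in the Gaussian white noise model of dimension $d\ge2$. We enlarge the anisotropic Hölder classes by keeping the regularity $\beta$ at that point and relaxing the uniform modulus $|\eta|^{\beta_i}$ to $w(|\eta|^{\beta_i})$, where $w$ is a known concave function. The minimax rates do not change. We prove that the adaptive rate of Klutchnikoff (2014) remains achievable if and only if $w(x)=O(x)$. When $w(x)/x$ is unbounded and slowly varying, we find the rate that replaces it and describe exactly the sets on which this rate can be improved. These sets are covered by $d$ Lipschitz hypersurfaces, but need not lie in one $(d-1)$-manifold. When $w(x)=x^\sigma$ with $0\le\sigma<1$, we determine all achievable exponents. A power of the noise level is then lost unless the smoothness vectors under consideration are totally ordered.

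**Keywords and phrases:** adaptive estimation, anisotropy, pointwise regularity, lower bounds, Gaussian white noise.

**AMS subject classification:** 62G05, 62G20.

## 1 Introduction

This paper determines how far the smoothness assumption behind pointwise anisotropic adaptation can be weakened, and what happens beyond that limit.

Since Lepski (1990) and Brown and Low (1996), it is known that unknown smoothness costs a logarithmic factor when a function is estimated at a point. Anisotropic classes are not nested, and were handled by comparing kernel estimators through auxiliary ones (Kerkyacharian, Lepski, and Picard, 2001; Goldenshluger and Lepski, 2008). Klutchnikoff (2014) introduced an optimality criterion for multidimensional nuisance parameters and found the rate that satisfies it over anisotropic Hölder classes. The price is again logarithmic, and it vanishes on the smoothest class. Rebelles (2015) applied this criterion in density estimation, and Serdyukova (2026) obtained a logarithmic lower bound when the axes are unknown.

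The classes in these anisotropic results impose the same regularity near the estimation point as at the point itself. For isotropic classes this is unnecessary: polynomial approximation at the single point suffices for adaptation at a logarithmic price. See Goldenshluger and Nemirovski (1997) and, for a recent multivariate version, Bertin and Klutchnikoff (2026). One may expect the same under anisotropy, especially if the uniform regularity is only slightly worse than the pointwise one.

We show that any unbounded gap between the two destroys Klutchnikoff's rate. For a slowly varying gap we obtain the new rate, in which the gap is paid for in every direction except one. This rate satisfies his criterion once "a manifold" is replaced by "finitely many Lipschitz hypersurfaces", and the replacement is necessary. For a polynomial gap we characterize the achievable exponents, and show that no family of rates having exponents satisfies the criterion.

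The closest earlier result that we know is due to Cai and Low (2005). They expressed the cost of adaptation through a between-class modulus of continuity. Their Example 2 exhibits a polynomial cost for two univariate classes whose smoothness differs on the two sides of the point. Our arguments follow their pairwise viewpoint. The new ingredients are a least favourable pair, made of a ridge and the same ridge with a notch, and a matching combination of three kernel estimators.

Section 2 recalls the criterion. Section 3 introduces the classes and the procedure. The results are stated in Section 4 and proved in Section 5, with the lemmas proved in the appendix.

## 2 Adaptive rates of convergence

### 2.1 Framework

Fix $d\ge2$, $q>0$, $L>0$ and $b\in(0,\infty)^d$. The nuisance parameter $\beta$ ranges over $\mathcal B=\prod_i(0,b_i]$. We estimate $f(0)$, and the risk over a class $\Sigma$ is
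$$R_\varepsilon(\tilde f,\Sigma)=\sup_{f\in\Sigma}\big(\mathbf E_f|\tilde f-f(0)|^q\big)^{1/q}.$$
The noise level satisfies $0<\varepsilon\le e^{-e}$. We write
$$l_\varepsilon=\log\frac1\varepsilon,\qquad s(\beta)=\frac1{\bar\beta}=\sum_i\frac1{\beta_i},\qquad r(\beta)=\frac2{2+s(\beta)},\qquad N_\varepsilon(\beta)=\varepsilon^{r(\beta)}.$$
Inequalities between vectors, and the operations $\wedge,\vee$, are coordinatewise.

### 2.2 The criterion

The following notions are those of Klutchnikoff (2014), with the radius $L$ held fixed. Given a scale $(\Sigma_\beta)_{\beta\in\mathcal B}$, a family $\Psi=\{\psi_\varepsilon(\beta)\}$ is *achievable* if one estimator satisfies $R_\varepsilon(\tilde f,\Sigma_\beta)=O(\psi_\varepsilon(\beta))$ for every $\beta$. For two families $\Psi$ and $\Phi'$, put
$$\mathcal K(\Psi\ll\Phi')=\{\alpha:\psi_\varepsilon(\alpha)/\phi'_\varepsilon(\alpha)\to0\},$$
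$$\mathcal K(\Psi\ggg\Phi')=\Big\{\beta:\frac{\psi_\varepsilon(\beta)\psi_\varepsilon(\alpha)}{\phi'_\varepsilon(\beta)\phi'_\varepsilon(\alpha)}\to\infty\ \text{ for all }\alpha\in\mathcal K(\Psi\ll\Phi')\Big\}.$$
An achievable $\Phi'$ is an *adaptive rate* if, for every achievable $\Psi$, the first set lies in a $(d-1)$-manifold and the second has nonempty interior. We understand manifolds as embedded topological manifolds.

The Hölder class $\mathbb H_d(\beta,L)$ is defined as follows. Let $k_i$ be the largest integer smaller than $\beta_i$. For each $i$, the derivatives $\partial_i^kf$, $0\le k\le k_i$, are bounded by $L$, and
$$|\partial_i^{k_i}f(x+\eta e_i)-\partial_i^{k_i}f(x)|\le L|\eta|^{\beta_i-k_i}.$$
On this scale, the adaptive rate $\Phi$ found by Klutchnikoff is, in order,
$$\phi_\varepsilon(\beta)=(\varepsilon^2l_\varepsilon)^{1/(2+s(\beta))}\quad(\beta\ne b),\qquad\phi_\varepsilon(b)=N_\varepsilon(b).$$

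## 3 Statistical model and estimation procedure

### 3.1 Model and classes

We observe $Y(\mathrm du)=f(u)\,\mathrm du+\varepsilon W(\mathrm du)$ on $(-1,1)^d$, where $W$ is a standard Wiener sheet. Fix an integer $m\ge\max_ib_i$ and let
$$\Delta_{i,\eta}f(x)=\sum_{k=0}^m(-1)^k\binom mkf(x+k\eta e_i).$$

A *gauge* is a concave increasing bijection $w$ of $[0,1]$. Its inverse is denoted by $v$, so that $v(a)\le a$. We also allow the *degenerate gauge* $w(x)=x^0\equiv1$, for which $v\equiv0$. In all cases $w(x)/x$ is nonincreasing.

**Definition 1.** *The class $\mathbb H^w(\beta)$ consists of the continuous functions $f:\mathbb R^d\to[-L,L]$ such that, for all $i$, $x$ and $|\eta|\le1$,*
$$|\Delta_{i,\eta}f(x)|\le2^mL\Big(|\eta|^{\beta_i}+\sum_j|x_j|^{\beta_j}\Big),\tag{P}$$
$$|\Delta_{i,\eta}f(x)|\le2^mL\,w(|\eta|^{\beta_i}).\tag{U}$$

Condition (P) expresses regularity $\beta$ at the origin. Up to the value of $L$, it holds whenever $|f(x)-P(x)|\le L\sum_j|x_j|^{\beta_j}$ for a polynomial $P$ of degree less than $m$ in each variable.

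Condition (U) is uniform. It requires regularity $\sigma\beta$ when $w(x)=x^\sigma$, and nothing when $\sigma=0$. Combining pointwise and uniform conditions is familiar from two-microlocal analysis (Jaffard, 1991).

For $f\in\mathbb H_d(\beta,L)$, differences of order $k_i+1\le m$ in direction $i$ are bounded by $L|\eta|^{\beta_i}$. Hence $\mathbb H_d(\beta,L)\subset\mathbb H^w(\beta)$ for every gauge. Both classes have minimax rate $N_\varepsilon(\beta)$; see §5.2.

### 3.2 Procedure of estimation

**Kernel estimators.** We use the difference kernel of Kerkyacharian, Lepski, and Picard (2001). Let $\omega_0$ be the uniform density on $[-\frac1{2m},\frac1{2m}]$, and set
$$\omega(u)=\sum_{k=1}^m\frac{(-1)^{k+1}}k\binom mk\omega_0\Big(\frac uk\Big),\qquad\hat f_h=\int\prod_i\frac1{h_i}\omega\Big(\frac{u_i}{h_i}\Big)\,Y(\mathrm du),\quad h\in(0,1]^d.$$
The variable $\hat f_h$ is Gaussian with variance $\|\omega\|_2^{2d}\varepsilon^2/\prod_ih_i$.

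**An estimator for two classes.** For $\alpha,\beta\in\mathcal B$ and $0<a\le1$, define
$$h_i(\alpha,\beta,a)=\big(a^{1/\alpha_i}\wedge a^{1/\beta_i}\big)\vee v(a)^{1/\alpha_i},\qquad Q(\alpha,\beta,a)=a^2\prod_ih_i(\alpha,\beta,a).\tag{1}$$
Let $h$ and $h'$ be $h(\alpha,\beta,a)$ and $h(\beta,\alpha,a)$ with each coordinate rounded down to a power of $2$. Put
$$T_a(\alpha,\beta)=\hat f_h+\hat f_{h'}-\hat f_{h\vee h'}.$$
This statistic is symmetric in $\alpha$ and $\beta$.

**Aggregation.** The procedure takes as input a target $\psi:\mathcal B\to[\varepsilon,1]$. We call $\psi$ *compatible* if, for all $\alpha,\beta$ such that $a=\psi(\alpha)\vee\psi(\beta)<1$,
$$Q(\alpha,\beta,a)\ge\varepsilon^2\max\Big\{\Big|\log\frac{\psi(\alpha)}{\psi(\beta)}\Big|,\ \log l_\varepsilon\Big\}.\tag{2}$$
The right-hand side never exceeds $\varepsilon^2l_\varepsilon$.

Let $a_n=2^{-n}$ and $S_n=\{\beta:\psi(\beta)\le a_n\}$. Let $n^*$ be the last $n\ge0$ with $S_n\ne\emptyset$. Set $I_0=[-L,L]$ and, for $1\le n\le n^*$,
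$$\hat F_n=\min_{\alpha\in S_n}\max_{\beta\in S_n}T_{a_n}(\alpha,\beta),\qquad I_n=[\hat F_n-Ma_n,\hat F_n+Ma_n].$$
The constant $M$ is given in Appendix C, where we also check that only finitely many distinct statistics occur. With $\Pi_n$ the projection onto $I_n$, the estimator is
$$\hat f=\Pi_0\circ\Pi_1\circ\dots\circ\Pi_{n^*}(0).$$
The min–max step is borrowed from Juditsky and Nemirovski (2018). The projections are a variant of the interval method of Goldenshluger and Nemirovski (1997).

## 4 Main results

Our first result locates the limit of validity of $\Phi$.

**Theorem 1.** *Let $w$ be any gauge. The family $\Phi$ is achievable on $(\mathbb H^w(\beta))_{\beta\in\mathcal B}$ if and only if $w(x)/x$ is bounded. If $w(x)/x$ is unbounded, every estimator that achieves $\Phi$ on $(\mathbb H_d(\beta,L))_{\beta\in\mathcal B}$ satisfies*
$$R_\varepsilon(\tilde f,\mathbb H^w(\alpha))/\phi_\varepsilon(\alpha)\to\infty\qquad\text{for every }\alpha\ne b.$$

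From now on, achievability refers to the scale $(\mathbb H^w(\beta))_{\beta\in\mathcal B}$.

### 4.1 Slowly varying gaps

Here we assume that
$$w(2x)/w(x)\to2\qquad(x\to0).\tag{S}$$
For $\alpha\ne b$, let
$$\alpha^+=\max\{\alpha_i:\alpha_i<b_i\},\qquad\tau(\alpha)=s(\alpha)-1/\alpha^+>0.$$
Define $\phi^w_\varepsilon(\alpha)$ as the solution $a\in(0,1)$ of
$$a^{2+s(\alpha)}\big(v(a)/a\big)^{\tau(\alpha)}=\varepsilon^2l_\varepsilon.\tag{3}$$
Complete the family $\Phi^w$ by $\phi^w_\varepsilon(b)=N_\varepsilon(b)$, and put $\tau(b)=0$. Finally, for $\alpha\ne b$, let
$$\mathcal C(\alpha)=\bigcup_{i:\,\alpha_i=\alpha^+}\{\beta\in\mathcal B:\ \bar\beta>\bar\alpha,\ \ \beta_j<\alpha_j\text{ for all }j\ne i\}.$$
This set has nonempty interior: increase a coordinate with $\alpha_i=\alpha^+<b_i$, and decrease the others slightly.

**Theorem 2.** *Assume (S).*

*(i) Let $\Psi$ be achievable and $\alpha\in\mathcal K(\Psi\ll\Phi^w)$. Then $\alpha\ne b$, and $\psi_\varepsilon(\beta)\ge\varepsilon^{r(\alpha)+o(1)}$ for every $\beta\in\mathcal C(\alpha)$. Moreover, $\mathcal C(\alpha)\subset\mathcal K(\Psi\ggg\Phi^w)$.*

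*(ii) The family $\Phi^w$ is achievable.*

**Theorem 3.** *Assume (S) and that $w(x)/x$ is unbounded. A set $E\subset\mathcal B$ equals $\mathcal K(\Psi\ll\Phi^w)$ for some achievable $\Psi$ if and only if*
$$b\notin E\qquad\text{and}\qquad E\cap\mathcal C(\alpha)=\emptyset\ \text{ for all }\alpha\in E.\tag{4}$$
*In the coordinates $(1/\beta_i)_i$, every such set is covered by $d$ Lipschitz graphs of dimension $d-1$. Some such sets lie in no $(d-1)$-manifold.*

### 4.2 Polynomial gaps

Let $w(x)=x^\sigma$ with $0\le\sigma<1$. Call $\rho:\mathcal B\to[0,\infty)$ an *achievable exponent* if one estimator has risk at most $\varepsilon^{\rho(\beta)+o(1)}$ on each $\mathbb H^w(\beta)$. Put
$$D(\alpha,\beta)=\sum_i\frac1{(\alpha_i\wedge\beta_i)\vee\sigma\alpha_i}.$$

**Theorem 4.** *For these gauges, $\rho$ is an achievable exponent if and only if*
$$\rho(\alpha)\wedge\rho(\beta)\le\frac2{2+D(\alpha,\beta)}\qquad\text{for all }\alpha,\beta\in\mathcal B.\tag{5}$$
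*In that case the family $(\varepsilon^2l_\varepsilon)^{\rho(\beta)/2}$ is achievable, with a constant independent of $\beta$.*

**Corollary 1.** *Let $w(x)=x^\sigma$ with $0\le\sigma<1$.*

*(i) Some achievable exponent equals the minimax exponent $r$ on a set $S\subset\mathcal B$ if and only if $S$ is totally ordered.*

*(ii) Among the achievable exponents that depend only on $\bar\beta$, the largest is $2/(2+D^*(s(\beta)))$, where*
$$D^*(x)=x+\min\Big\{(1-\sigma)\Big(x-\frac1{\max_ib_i}\Big),\ x-s(b)\Big\}.$$

*(iii) Let $\Phi'$ be achievable, and suppose that $\log\phi'_\varepsilon(\beta)/\log\varepsilon$ converges for each $\beta$. Then some achievable family improves on $\Phi'$ by a power of $\varepsilon$ on a nonempty open set. In particular, $\Phi'$ is not an adaptive rate.*

### 4.3 Remarks

First, consider the gauge $w(x)=x(1+\nu^{-1}\log(1/x))^\nu$ with $\nu>0$. Equation (3) gives
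$$\phi^w_\varepsilon(\beta)\asymp\big(\varepsilon^2\,l_\varepsilon^{\,1+\nu\tau(\beta)}\big)^{\bar\beta/(2\bar\beta+1)},\qquad\beta\ne b.$$
A bias–variance balance based on (P) alone would suggest $\tau=0$, and one based on (U) alone would give $\tau=1/\bar\beta$. The correct value lies strictly between them. For $d=2$ and interior $\beta$, it is $1/\min(\beta_1,\beta_2)$.

Second, these effects are due to anisotropy. Every $\mathbb H^w(\beta)$ is contained in the class with degenerate gauge. By Theorem 4 and Corollary 1(i), the usual rate $(\varepsilon^2l_\varepsilon)^{r(\beta)/2}$ is therefore achievable on the isotropic subscale for every gauge.

Third, in Corollary 1(ii) the effective smoothness $\bar\beta$ is replaced by $1/D^*(1/\bar\beta)$. It is thus divided by a factor of at most $2-\sigma$, in every dimension. This factor equals $1$ at $\beta=b$ and tends to $2-\sigma$ as $\bar\beta\to0$.

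Fourth, under the assumptions of Theorem 3, no family comparable with $\Phi^w$ satisfies the literal criterion. Indeed, let $\Phi'$ be achievable, and suppose that $\phi'_\varepsilon(\beta)/\phi^w_\varepsilon(\beta)$ has a limit in $[0,\infty]$ for each $\beta$. If some limit is zero, then $\Phi^w$ improves on $\Phi'$ on an open set by Theorem 2. If none is zero, then $\Phi'$ can be improved on every set satisfying (4).

Finally, our procedure uses the knowledge of $w$, $b$ and $L$. For polynomial gaps we determine the exponents only, and do not claim that the logarithmic factors are optimal.

## 5 Proofs

### 5.1 Basic notations

For a nondegenerate gauge and $0\le\theta\le s(\alpha)$, let
$$F_{\alpha,\theta}(a)=a^{2+s(\alpha)-\theta}v(a)^\theta,\qquad F_\alpha=F_{\alpha,\tau(\alpha)}.$$
Each $F_{\alpha,\theta}$ is an increasing bijection of $(0,1]$. It is bounded by $a^{2+s(\alpha)}$ and is nonincreasing in $\theta$. Both $F_{\alpha,\theta}(a)/a^2$ and $Q(\alpha,\beta,a)/a^2$ are nondecreasing in $a$. For $\alpha\neq b$, equation (3) reads $F_\alpha(\phi^w_\varepsilon(\alpha))=\varepsilon^2l_\varepsilon$.

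Under (S), we have $\log w(x)\sim\log x$, and $w(4x)\ge2w(x)$ for small $x$. Hence, as $a\to0$,
$$\log v(a)\sim\log a,\qquad v(2a)\le4v(a).\tag{6}$$
In particular $\phi^w_\varepsilon(\alpha)=\varepsilon^{r(\alpha)+o(1)}$ for each $\alpha$.

### 5.2 Auxiliary results

Lemmas 1–3 hold for every gauge. Their constants depend only on $d,m,L,q$.

**Lemma 1.** *There is $c>0$ such that, for all $\alpha,\beta\in\mathcal B$, all $a\in(0,1]$ and every estimator $\tilde f$,*
$$R_\varepsilon(\tilde f,\mathbb H^w(\alpha))\le ca\quad\Longrightarrow\quad R_\varepsilon(\tilde f,\mathbb H_d(\beta,L))\ge ca\exp\Big(-\frac{Q(\alpha,\beta,a)}{q\varepsilon^2}\Big).$$

**Lemma 2.** *There is $C_0\ge L$ such that, for all $f\in\mathbb H^w(\alpha)$ and $a\in(0,1]$:*

*(i) $|\mathbf E_f\hat f_h-f(0)|\le C_0a$ whenever $h_i\le a^{1/\alpha_i}$ for all $i$;*

*(ii) $|\mathbf E_fT_a(\alpha,\beta)-f(0)|\le2C_0a$ for every $\beta\in\mathcal B$.*

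**Lemma 3.** *If $\psi$ is compatible, the estimator of §3.2 satisfies $R_\varepsilon(\hat f,\mathbb H^w(\alpha))\le C\psi(\alpha)$ for all $\alpha\in\mathcal B$.*

**Lemma 4.** *Let $w$ be nondegenerate, and put $\theta=\sum_{j:\,\beta_j<\alpha_j}1/\alpha_j$.*

*(i) If $\beta\le\alpha$, then $Q(\alpha,\beta,a)\ge a^{2+s(\beta)}$.*

*(ii) Otherwise, $Q(\alpha,\beta,a)\ge F_{\alpha,\theta}(a)$ and $\theta\le\tau(\alpha)$. If in addition $\theta=\tau(\alpha)$ and $\bar\beta>\bar\alpha$, then $\beta\in\mathcal C(\alpha)$.*

Taking $\alpha=\beta$ and $a=N_\varepsilon(\beta)$ in Lemma 1 and Lemma 2(i) shows that the minimax rate on $\mathbb H^w(\beta)$ is $N_\varepsilon(\beta)$, as it classically is on $\mathbb H_d(\beta,L)$.

### 5.3 Proof of Theorem 2

*(i)* The minimax lower bound excludes $\alpha=b$. Let $\tilde f$ achieve $\Psi$, and put
$$a=\max\{R_\varepsilon(\tilde f,\mathbb H^w(\alpha))/c,\ N_\varepsilon(\alpha)\}.$$
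Since $N_\varepsilon(\alpha)=o(\phi_\varepsilon(\alpha))$ and $\phi_\varepsilon(\alpha)\le\phi^w_\varepsilon(\alpha)$, we have $a=o(\phi^w_\varepsilon(\alpha))$.

Let $\beta\in\mathcal C(\alpha)$, with associated index $i$. Necessarily $\beta_i>\alpha_i$, so $h_i(\alpha,\beta,a)=a^{1/\alpha_i}$. For $j\ne i$ and small $\varepsilon$, (6) gives $a^{1/\beta_j}\le v(a)^{1/\alpha_j}$, so $h_j(\alpha,\beta,a)=v(a)^{1/\alpha_j}$. Therefore
$$Q(\alpha,\beta,a)=F_\alpha(a)\le\big(a/\phi^w_\varepsilon(\alpha)\big)^2\varepsilon^2l_\varepsilon=o(\varepsilon^2l_\varepsilon).$$
Lemma 1 yields $\psi_\varepsilon(\beta)\ge\varepsilon^{r(\alpha)+o(1)}$.

As $r(\beta)>r(\alpha)$, the ratio $\psi_\varepsilon(\beta)/\phi^w_\varepsilon(\beta)$ grows at least like a positive power of $1/\varepsilon$. At every other parameter, the corresponding ratio is at least $\varepsilon^{o(1)}$ by the minimax lower bound. Thus $\beta\in\mathcal K(\Psi\ggg\Phi^w)$.

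*(ii)* Put $\psi(\beta)=F_\beta^{-1}(\varepsilon^2l_\varepsilon)\in[\varepsilon,1)$ for every $\beta$, including $b$. For $a=\psi(\alpha)\vee\psi(\beta)$, Lemma 4 gives
$$Q(\alpha,\beta,a)\ge F_\alpha(a)\wedge F_\beta(a)\ge\varepsilon^2l_\varepsilon.$$
So $\psi$ is compatible. Let $\hat f$ be the estimator given by Lemma 3 for the moment $2q$.

It remains to remove the logarithm at $b$. Let $h_i^*=N_\varepsilon(b)^{1/b_i}$ and $\delta=\psi(b)^2/N_\varepsilon(b)\le l_\varepsilon N_\varepsilon(b)$. Let $f^*$ be the projection of $\hat f_{h^*}$ onto $[\hat f-\delta,\hat f+\delta]$. For fixed $\beta\ne b$, we have $|f^*-\hat f|\le\delta=o(\psi(\beta))$, so the rate at $\beta$ is preserved.

The projection $\Pi$ onto a closed interval $I$ satisfies
$$|\Pi(y)-z|\le\max\{|y-z|,\ \operatorname{dist}(z,I)\}.\tag{7}$$
Since $(x-\delta)_+\le x^2/\delta$ for $x\ge0$, it follows that
$$|f^*-f(0)|\le\max\big\{|\hat f_{h^*}-f(0)|,\ |\hat f-f(0)|^2/\delta\big\}.$$
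On $\mathbb H^w(b)$, both terms have $q$-th moment $O(N_\varepsilon(b)^q)$. ∎

### 5.4 Proof of Theorem 1

If $w(x)/x$ is bounded, it has a finite positive limit at $0$. Then (S) holds and $\Phi^w$ has the same order as $\Phi$, so Theorem 2(ii) applies.

Otherwise $v(a)/a\to0$. Fix $\alpha\ne b$ and $\beta\in\mathcal C(\alpha)$, with associated index $i$. Since $d\ge2$, formula (1) gives
$$\frac{Q(\alpha,\beta,a)}{a^{2+s(\alpha)}}=\prod_{j\ne i}\max\Big\{a^{1/\beta_j-1/\alpha_j},\ \big(v(a)/a\big)^{1/\alpha_j}\Big\}\to0\qquad(a\to0).$$
Suppose that $R_\varepsilon(\tilde f,\mathbb H^w(\alpha))\le A\phi_\varepsilon(\alpha)$ along a sequence $\varepsilon\to0$. With $a=A\phi_\varepsilon(\alpha)/c$, we get $Q(\alpha,\beta,a)=o(\varepsilon^2l_\varepsilon)$. By Lemma 1,
$$R_\varepsilon(\tilde f,\mathbb H_d(\beta,L))\ge\varepsilon^{r(\alpha)+o(1)}$$
along that sequence. Since $r(\alpha)<r(\beta)$, the estimator does not achieve $\Phi$ on the Hölder scale. This proves the second assertion, and with it the necessity in the first. ∎

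### 5.5 Proof of Theorem 3

Condition (4) is necessary by Theorem 2(i).

*Sufficiency.* Let $E$ satisfy (4), and set $\psi=1$ outside $E$. For $\alpha\in E$, let $\tau'(\alpha)$ be the largest of the sums $\sum_{j\in I}1/\alpha_j$, $I\subset\{1,\dots,d\}$, that are strictly smaller than $\tau(\alpha)$. The empty set is allowed. Put $G_\alpha=F_{\alpha,\tau'(\alpha)}$ and
$$p(\alpha)=\max\Big\{\log\frac{\phi^w_\varepsilon(\alpha)}{N_\varepsilon(\alpha)},\ \log l_\varepsilon\Big\},\qquad\psi(\alpha)=G_\alpha^{-1}(\varepsilon^2l_\varepsilon)\vee F_\alpha^{-1}(\varepsilon^2p(\alpha)).$$
We have $1\le p(\alpha)\le l_\varepsilon$ and $F_\alpha(a)\le G_\alpha(a)\le a^{2+s(\alpha)}$. Hence
$$N_\varepsilon(\alpha)\le\psi(\alpha)\le\phi^w_\varepsilon(\alpha).\tag{8}$$

For fixed $\alpha\in E$, we have $p(\alpha)=o(l_\varepsilon)$, and $F_\alpha(a)/G_\alpha(a)\to0$ as $a\to0$. Thus
$$F_\alpha(\psi(\alpha))=o\big(F_\alpha(\phi^w_\varepsilon(\alpha))\big).$$
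By (6), $F_\alpha(2a)/F_\alpha(a)$ is bounded near $0$. It follows that $\psi(\alpha)=o(\phi^w_\varepsilon(\alpha))$, so $\mathcal K(\Psi\ll\Phi^w)=E$.

By Lemma 3, it remains to check (2) for $\alpha,\beta\in E$ and $a=\psi(\alpha)\vee\psi(\beta)$. Write $Q=Q(\alpha,\beta,a)$. Lemma 4 leaves three cases.

1. If $\beta\le\alpha$, then $Q\ge G_\beta(a)\ge\varepsilon^2l_\varepsilon$.
2. If $\beta\not\le\alpha$ and $\theta<\tau(\alpha)$, then $\theta\le\tau'(\alpha)$, and $Q\ge G_\alpha(a)\ge\varepsilon^2l_\varepsilon$.
3. If $\beta\not\le\alpha$ and $\theta=\tau(\alpha)$, then (4) forces $\bar\beta\le\bar\alpha$, and
$$Q\ge F_\alpha(a)\ge\big(a/\psi(\alpha)\big)^2\varepsilon^2p(\alpha).$$

The first two cases give (2) at once. So does the third when $\psi(\beta)\ge\psi(\alpha)$, because $y^2\ge1\vee\log y$ for $y\ge1$. When $\psi(\beta)<\psi(\alpha)$ in the third case, (8) gives $\psi(\beta)\ge N_\varepsilon(\beta)\ge N_\varepsilon(\alpha)$. Then $\log(\psi(\alpha)/\psi(\beta))\le p(\alpha)$, and (2) follows again.

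*Covering.* The set $E$ is the union of the sets $E_i=\{\alpha\in E:\alpha_i=\alpha^+\}$. Work in the coordinates $(1/\alpha_j)_j$. By (4), no difference of two points of $E_i$ belongs to the nonempty open cone
$$\Big\{z:\ z_j>0\text{ for }j\ne i,\ \ \sum_jz_j<0\Big\}$$
or to its opposite. Fix a unit vector $e$ in this cone. There is then a constant $A$ such that all these differences satisfy $|\langle z,e\rangle|\le A|z-\langle z,e\rangle e|$. So $E_i$ is the graph of a Lipschitz function on a subset of $e^\perp$, and this function has a Lipschitz extension to $e^\perp$.

*A set lying in no manifold.* Choose $\beta^0\in\operatorname{int}\mathcal B$ with $\beta^0_1=\beta^0_2=\max_j\beta^0_j$, and let $\gamma$ be its effective smoothness. Put $E=E'\cup E''$, where
$$E'=\{\beta\in\operatorname{int}\mathcal B:\bar\beta=\gamma\},\qquad E''=\{\beta\in\operatorname{int}\mathcal B:\bar\beta>\gamma,\ \beta_1=\beta_2=\max_j\beta_j\}.$$
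Let $\alpha\in E$ and $\beta\in\mathcal C(\alpha)$. Then $\bar\beta>\gamma$, so $\beta\notin E'$. Also $\alpha^+=\max_j\alpha_j$, so $\beta$ has a unique largest coordinate, and $\beta\notin E''$. Thus (4) holds.

The set $E'$ is a $(d-1)$-manifold containing $\beta^0$. If $E$ lay in a $(d-1)$-manifold, $E'$ would be open in it by invariance of domain. This is impossible, because the points $(1+\delta)\beta^0$ belong to $E\setminus E'$ for small $\delta>0$ and converge to $\beta^0$. ∎

### 5.6 Proof of Theorem 4

Here $Q(\alpha,\beta,a)=a^{2+D(\alpha,\beta)}$. Take $a=\varepsilon^{2/(2+D(\alpha,\beta))}$ in Lemma 1. At least one of the risks on $\mathbb H^w(\alpha)$ and $\mathbb H^w(\beta)$ is then at least $ce^{-1/q}a$. This proves that (5) is necessary.

Conversely, (5) with $\alpha=\beta$ gives $\rho<1$. Hence $\psi=(\varepsilon^2l_\varepsilon)^{\rho/2}$ takes values in $[\varepsilon,1]$. For $a=\psi(\alpha)\vee\psi(\beta)$, condition (5) gives $Q(\alpha,\beta,a)\ge\varepsilon^2l_\varepsilon$. So $\psi$ is compatible and Lemma 3 applies. ∎

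### 5.7 Proof of Corollary 1

*(i)* Let $\alpha,\beta\in S$ with $\bar\alpha\le\bar\beta$. If $\rho=r$ on $S$, then (5) requires $D(\alpha,\beta)\le s(\alpha)$. The $i$-th term of $D(\alpha,\beta)$ is at least $1/\alpha_i$. Since $\sigma<1$, it is strictly larger when $\beta_i<\alpha_i$. Hence $\alpha\le\beta$.

Conversely, $\alpha\le\beta$ implies $D(\beta,\alpha)\le D(\alpha,\beta)=s(\alpha)$. If $S$ is totally ordered, $\rho=r\mathbf 1_S$ therefore satisfies (5).

*(ii)* The function $D^*$ is increasing. By Theorem 4, it suffices to prove the following for $x\ge s(b)$: we have $D(\alpha,\beta)\le D^*(x)$ whenever $s(\alpha),s(\beta)\le x$, and equality holds for some pair with $s(\alpha)=s(\beta)=x$.

Let $I=\{i:\beta_i<\alpha_i\}$. If $I$ contains every index, then $D(\alpha,\beta)\le s(\beta)\le x\le D^*(x)$. Otherwise put
$$y=\sum_{i\in I}\frac1{\alpha_i},\qquad z=\sum_{i\in I}\frac1{\beta_i\vee\sigma\alpha_i}.$$
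Then $D(\alpha,\beta)\le x+z-y$, and
$$z\le x-\sum_{i\notin I}\frac1{b_i},\qquad y\ge\max\Big\{\sigma z,\ \sum_{i\in I}\frac1{b_i}\Big\}.$$
These inequalities give $D(\alpha,\beta)\le D^*(x)$.

For equality, relabel the coordinates so that $b_d=\max_ib_i$. Put $y_0=s(b)-1/b_d$, $z=x-1/b_d$ and $y=\sigma z\vee y_0$. Take
$$\alpha_i=\frac{b_iy_0}y,\quad\beta_i=\frac{b_iy_0}z\quad(i<d),\qquad\alpha_d=\frac1{x-y},\quad\beta_d=b_d.$$
Both vectors belong to $\mathcal B$ and have $s=x$. Moreover $\sigma\alpha_i\le\beta_i\le\alpha_i$ for $i<d$, and $\alpha_d\le\beta_d$. Thus $D(\alpha,\beta)=z+x-y=D^*(x)$.

*(iii)* Let $\rho(\beta)$ be the limit in the statement. The necessity argument of §5.6 shows that $\rho$ satisfies (5).

Take distinct interior points $\alpha,\beta$ with $r(\alpha)=r(\beta)=r_0$. They are incomparable, so $2/(2+D(\alpha,\beta))<r_0$. By continuity, there are $\delta>0$ and open neighbourhoods $U\ni\alpha$ and $U'\ni\beta$ such that $2/(2+D)\le r_0-2\delta$ on $U\times U'$. By (5), $\rho\le r_0-2\delta$ throughout $U$ or throughout $U'$. Assume the former, the other case being symmetric.

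Choose $\alpha^0$, strictly smaller than $\alpha$ in each coordinate, with $r(\alpha^0)\ge r_0-\delta$. By Lemma 2(i), the estimator $\hat f_h$ with $h_i=N_\varepsilon(\alpha^0)^{1/\alpha_i^0}$ has risk $O(\varepsilon^{r_0-\delta})$ on every $\mathbb H^w(\alpha')$ with $\alpha'\ge\alpha^0$. Its risk is bounded on all the other classes. It therefore improves on $\Phi'$ by a power of $\varepsilon$ in a neighbourhood of $\alpha$. ∎

## A Proof of Lemma 1

*The ridge and its notch.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-m-1,m+1]$, and zero outside $[-m-2,m+2]$. Put
$$c_\chi=\max_{0\le k\le m}\|\chi^{(k)}\|_\infty,\qquad\lambda=\frac L{2c_\chi}\wedge(2m+4)^{-d/2}.$$
Write $h=h(\alpha,\beta,a)$ and $I=\{i:\beta_i\le\alpha_i\}$. By (1),
$$h_i^{\beta_i}\ge a\ \ (i\in I),\qquad h_i^{\alpha_i}=a\ \ (i\notin I),\qquad w(h_i^{\alpha_i})\ge a\ \ (\text{all }i).\tag{9}$$
With empty products equal to $1$, define
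$$g(x)=\lambda a\prod_{i\in I}\chi(x_i/h_i),\qquad f(x)=g(x)\Big(1-\prod_{i\notin I}\chi(x_i/h_i)\Big).$$
Both functions are bounded by $L$. We have $g(0)-f(0)=\lambda a$ and $\|g-f\|_2^2\le Q(\alpha,\beta,a)$.

*The function $g$ belongs to $\mathbb H_d(\beta,L)$.* It does not depend on $x_i$ for $i\notin I$. For $i\in I$ and $k\le m$, (9) gives $|\partial_i^kg|\le\frac L2h_i^{\beta_i-k}$. This is at most $L$ when $k\le k_i$. An increment of $\partial_i^{k_i}g$ over a step $\eta e_i$ is at most
$$\tfrac L2h_i^{\beta_i-k_i}\min\{2,|\eta|/h_i\}\le L|\eta|^{\beta_i-k_i}.$$

*The function $f$ belongs to $\mathbb H^w(\alpha)$.* We have $|f|\le La$ and $|\partial_i^mf|\le Lah_i^{-m}$. Using $\alpha_i\le m$, then (9), and then the concavity and monotonicity of $w$, we get
$$\frac{|\Delta_{i,\eta}f|}{2^mL}\le a\min\Big\{1,\frac{|\eta|^{\alpha_i}}{h_i^{\alpha_i}}\Big\}\le w(h_i^{\alpha_i})\min\Big\{1,\frac{|\eta|^{\alpha_i}}{h_i^{\alpha_i}}\Big\}\le w(|\eta|^{\alpha_i}).$$
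This is (U).

If $|\eta|^{\alpha_i}+\sum_j|x_j|^{\alpha_j}\ge a$, then (P) follows from $|f|\le La$. Otherwise, for every $j\notin I$ and $0\le k\le m$, the $j$-th coordinate of $x+k\eta e_i$ is at most $(m+1)h_j$ in absolute value. So $f$ vanishes at all these points, and (P) holds again.

*Testing.* We conclude by a constrained risk argument of the kind used by Lepski (1990) and Brown and Low (1996). Let $c=\lambda2^{-1-2/q}$ and $A=\{|\tilde f-f(0)|<\lambda a/2\}$. The hypothesis and Markov's inequality give $\mathbf P_f(A)\ge1/2$. Data processing for the Kullback–Leibler divergence gives
$$\frac{Q(\alpha,\beta,a)}{2\varepsilon^2}\ge\mathrm{KL}(\mathbf P_f,\mathbf P_g)\ge\frac12\log\frac1{\mathbf P_g(A)}-\log2.$$
Thus $\mathbf P_g(A)\ge\frac14\exp(-Q(\alpha,\beta,a)/\varepsilon^2)$. On $A$ we have $|\tilde f-g(0)|\ge\lambda a/2$, which proves the lemma. ∎

## B Proof of Lemma 2

Let $A_{i,t}f(x)=\int\omega(u)f(x+tue_i)\,\mathrm du$. These operators commute, and $\mathbf E_f\hat f_h=A_{1,h_1}\cdots A_{d,h_d}f(0)$. The kernel $\omega$ is supported in $[-\frac12,\frac12]$, and
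$$f-A_{i,t}f=\int\omega_0(u)\,\Delta_{i,tu}f\,\mathrm du.\tag{10}$$
Take $C_0=d(d+1)2^mL\|\omega\|_1^d$.

*(i)* Write
$$f(0)-\mathbf E_f\hat f_h=\sum_iA_{1,h_1}\cdots A_{i-1,h_{i-1}}(f-A_{i,h_i}f)(0).$$
This expression only uses values of $f-A_{i,h_i}f$ at points with $|x_j|\le h_j$ for all $j$. By (P) and (10), these values are bounded by $2^mL(d+1)a$. This proves (i).

*(ii)* Let $h,h'$ be the rounded bandwidths in $T_a(\alpha,\beta)$. Since $h_i\le a^{1/\alpha_i}$, part (i) applies to $\hat f_h$. It remains to compare $\hat f_{h'}$ with $\hat f_{h\vee h'}$.

Their bandwidths differ in coordinate $i$ only if $h_i>h_i'$. In that case
$$h_i(\alpha,\beta,a)>h_i(\beta,\alpha,a)\ge a^{1/\alpha_i}\wedge a^{1/\beta_i},$$
so (1) forces $h_i(\alpha,\beta,a)=v(a)^{1/\alpha_i}$. In particular the gauge is nondegenerate, and both $h_i$ and $h'_i$ are at most $v(a)^{1/\alpha_i}$. By (U) and (10),
$$\|A_{i,h_i}f-A_{i,h_i'}f\|_\infty\le2^{m+1}La.$$
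Changing one coordinate at a time gives $|\mathbf E_f\hat f_{h'}-\mathbf E_f\hat f_{h\vee h'}|\le C_0a$. ∎

## C Proof of Lemma 3

Let $1\le n\le n^*$, $\alpha,\beta\in S_n$ and $a=\psi(\alpha)\vee\psi(\beta)$. Apply (2) to both orders of the pair, and recall that $Q/a^2$ is nondecreasing. Since $y^2z\ge z+\log y$ for $y,z\ge1$, we obtain
$$Q(\alpha,\beta,a_n)\wedge Q(\beta,\alpha,a_n)\ge\frac{\varepsilon^2}2\Big(\frac{a_n}a\Big)^2\Big(\log\frac a{\psi(\alpha)}+\log l_\varepsilon\Big)\ge\frac{\varepsilon^2p_n}2,\tag{11}$$
where $p_n=\log(a_n/\psi(\alpha))+\log l_\varepsilon\ge1$.

In particular, all coordinates of the unrounded bandwidths lie in $[\varepsilon^2,1]$. The procedure therefore uses at most $Cl_\varepsilon^d$ kernel estimators. The minima and maxima defining $\hat F_n$ involve finitely many distinct statistics, so $\hat f$ is well defined and measurable.

Fix $f\in\mathbb H^w(\alpha)$. Let $k\ge0$ be the largest integer with $\psi(\alpha)\le a_k$. Then $k\le n^*$ and $a_k<2\psi(\alpha)$. For $1\le n\le k$ we have $\alpha\in S_n$, and the symmetry of $T$ gives
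$$\min_{\beta\in S_n}T_{a_n}(\alpha,\beta)\le\hat F_n\le\max_{\beta\in S_n}T_{a_n}(\alpha,\beta).$$
By Lemma 2(ii),
$$|\hat F_n-f(0)|\le2C_0a_n+3Z_n,$$
where $Z_n$ is the maximum of $|\hat f_h-\mathbf E_f\hat f_h|$ over the bandwidths occurring in $T_{a_n}(\alpha,\beta)$, $\beta\in S_n$. By (11), these Gaussian variables have variance at most $C_1a_n^2/p_n$, with $C_1=2^{d+1}\|\omega\|_2^{2d}$.

Choose $\mu=\sqrt{2C_1(d+q+1)}$ and $M=2C_0+3\mu$. Let $\delta_n=\operatorname{dist}(f(0),I_n)$. Then $\delta_0=0$, and $\delta_n\le3(Z_n-\mu a_n)_+$ for $1\le n\le k$.

A centred Gaussian variable $\xi$ with variance at most $t^2$ satisfies $\mathbf E(|\xi|-z)_+^q\le Ct^qe^{-z^2/(2t^2)}$ for $z\ge0$. Summing over the bandwidths, we get
$$\mathbf E_f\delta_n^q\le Cl_\varepsilon^d\,a_n^q\,e^{-(d+q+1)p_n}\le C\psi(\alpha)^{q+1}/a_n.$$

Just after $\Pi_k$ is applied, the error is at most $2Ma_k+\delta_k$. Applying (7) to the remaining projections gives
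$$|\hat f-f(0)|\le2Ma_k+\max_{n\le k}\delta_n.$$
Finally, $\sum_{n\le k}a_n^{-1}\le2/\psi(\alpha)$. Hence $\mathbf E_f|\hat f-f(0)|^q\le C\psi(\alpha)^q$. ∎

## D Proof of Lemma 4

If $\beta\le\alpha$, then $h_j(\alpha,\beta,a)\ge a^{1/\beta_j}$ for every $j$. This gives (i).

In general, $h_j(\alpha,\beta,a)$ equals $a^{1/\alpha_j}$ when $\beta_j\ge\alpha_j$, and is at least $v(a)^{1/\alpha_j}$ otherwise. Thus $Q(\alpha,\beta,a)\ge F_{\alpha,\theta}(a)$.

If $\beta\not\le\alpha$, choose $i$ with $\beta_i>\alpha_i$. Then $\alpha_i<b_i$, so $\alpha_i\le\alpha^+$ and
$$\theta\le s(\alpha)-1/\alpha_i\le\tau(\alpha).$$
Equality throughout forces $\alpha_i=\alpha^+$ and $\beta_j<\alpha_j$ for all $j\ne i$. Together with $\bar\beta>\bar\alpha$, this means that $\beta\in\mathcal C(\alpha)$. ∎
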